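# The Price of Covariate Shift in Multi-Source Transfer Learning: Minimax Rates for Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When source tasks differ from the target in both their regression functions and their covariate distributions, the two shifts interact. We determine the cost of this interaction in nonparametric regression. The target function is $\alpha$-Hölder, the $K$ source contrasts are $\beta$-Hölder with $\beta>\alpha$, and the covariate densities are unknown but bounded above and below. We show that even an arbitrarily mild fixed level of covariate shift changes the minimax exponent, through a new term governed by the number of *pairs* of observations within sources. For $\beta\le\max\{1,d/4\}$ we find the minimax rate up to logarithmic factors, for every number of sources and all sample sizes. With a source diversity constraint, we find it up to a subpolynomial factor. The optimal procedure uses unlabeled pairs to learn the directions in which the sources can be biased, and fine-tunes only in those directions. It can be polynomially faster than any guarantee that holds conditionally on the designs.

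---

Transfer learning helps most when the target function is complex and its differences from the source functions are simple. The sources then supply the complex part, and a small target sample corrects the rest. Often the source data come from many small units, such as clinics, devices or individual subjects, each with its own regression function and covariate distribution.

He, Sun, Liu and Li (2024) studied an obstacle to this strategy in sparse linear regression. If the sources have covariances $\Sigma^{(k)}$ and contrasts $\delta^{(k)}$, the pooled estimator has bias $(\sum_k\Sigma^{(k)})^{-1}\sum_k\Sigma^{(k)}\delta^{(k)}$. This bias can be complex even when every contrast is simple. Their method, TransFusion, avoids it by fitting each contrast separately. Its guarantees need every source to be large, and they deteriorate when $K$ grows at a fixed source size. Two questions follow:

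*What does covariate shift cost, for the best possible method, when there are many sources with model shifts?*

*Is removing each source's contrast the optimal way to be robust?*

We answer both for Hölder regression on $[0,1]^d$, with $n_T$ target observations and $n_S$ observations per source. Our contributions are:

- **Minimax Rate.** Let $N=Kn_S+n_T$ and $P=Kn_S(n_S-1)$. For $d\ge2$, $\alpha<\beta\le 1\vee d/4$, $n_T\ge1$ and contrasts of unit size, the minimax risk is, up to logarithms,
$$N^{-\frac{2\alpha}{2\alpha+d}}+\min\Big\{n_T^{-\frac{2\alpha}{2\alpha+d}},\ n_T^{-\frac{2\beta}{2\beta+d}}+P^{-2/\nu}\Big\},\qquad \nu=\frac d\alpha+\max\Big\{\frac d\beta,\ 2+\frac d{2\beta}\Big\}.$$
The term $P^{-2/\nu}$ is absent when the sources share a covariate distribution. Corollary 1 also covers $d=1$, all contrast sizes $h\le1$, and all levels of source diversity.

- **Learned Fine-Tuning Directions.** The bias caused by covariate shift is rough, but it lies near a low-dimensional space that can be estimated from covariates alone. This gives a polynomial-time optimal procedure, even with two observations per source.

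- **Limits of Design-Conditional Robustness.** Suppose a contrast needs $Q$ parameters to be approximated to accuracy $\varepsilon$. A design-conditional guarantee of the pooled rate needs about $Q$ observations per source. For every $\beta\le d/2$, the true requirement is $\sqrt Q\vee Q\varepsilon^2$.

**Related Works:** The closest results fall into three groups.

**Transfer learning.** Pooling followed by a target correction was analyzed for sparse models by Li, Cai and Li (2022) and Tian and Feng (2023). Our questions and the diversity parameter come from He et al. (2024). The smooth-contrast model appears in Wang et al. (2016), Du et al. (2017) and Lin and Reimherr (2024). Cai and Pu (2024) treat contrasts close to a polynomial, and Wang et al. (2023) treat multiple sources with a common covariate distribution. Chai et al. (2026) allow both shifts with one source. Proposition 1 shows that the effect studied here cannot occur with one source or with a common source design.

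**Covariate shift.** Minimax theory under covariate shift includes Kpotufe and Martinet (2021), Ma, Pathak and Wainwright (2023) and, for a growing number of sources, Xu et al. (2026). Without model shift, a fixed bound on the density ratios affects only constants. To our knowledge, the rates below are new.

**Panel data and rough designs.** Removing unit-specific effects by within-unit comparisons is classical (Mundlak, 1978). Hausman and Taylor (1981) also use between-unit variation in regressors *assumed* to be unconfounded, whereas we learn such directions. Cai and Yuan (2011) found an interpolation floor for functional means under a common design. Our lower bounds borrow the device of making isolated observations uninformative from Robins et al. (2009) and Kennedy et al. (2024). Moment matching is standard (Wu and Yang, 2016), and Aronow and Lopatto (2026) use it under rough designs with a stretched-exponential loss like ours.

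**Notation:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^d)$, and $\|\cdot\|$ is also the operator norm. The ball $\mathcal H^\gamma(c)$ contains the functions whose derivatives of order at most $\lceil\gamma\rceil-1$ are bounded by $c$, with those of top order $(\gamma-\lceil\gamma\rceil+1)$-Hölder with constant $c$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,d$ and the density bound $\kappa$. We put $L=\log(3N)$. A scale is *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. Sums and maxima over scales run over dyadic scales.

## 1 Preliminaries

Task $0$ is the target and tasks $1,\dots,K$ are the sources. We observe independent samples, i.i.d. within each task:
$$Y_i^{(k)}=f(X_i^{(k)})+\delta_k(X_i^{(k)})+\xi_i^{(k)},\qquad X_i^{(k)}\sim p_k,\qquad \delta_0=0 .$$
The target has $n_T\ge0$ observations and each source has $n_S\ge1$. The goal is to estimate $f$.

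**Model Shift.** Fix $0<\alpha<\beta$. For $0<h\le1$ and $0\le\varepsilon_D\le h$, let
$$\Theta(h,\varepsilon_D)=\Big\{f\in\mathcal H^\alpha(1),\ \ \delta_k\in\mathcal H^\beta(h),\ \ \|\bar\delta\|\le\varepsilon_D\Big\},\qquad \bar\delta=\frac1K\sum_{k=1}^K\delta_k .$$
A small $\varepsilon_D$ describes diverse sources, whose contrasts nearly cancel. The choice $\varepsilon_D=h$ imposes no diversity.

**Covariate Shift.** The densities are unknown, may all differ, and need not be smooth.

**Assumption 1 (Bounded densities).** For a fixed $\kappa>1$, we have $1/\kappa\le p_k\le\kappa$ for $0\le k\le K$.

In an orthonormal basis of $L^2$, the design operator $\Sigma^{(k)}$ is multiplication by $p_k$. Assumption 1 is therefore the bounded-eigenvalue condition of the linear theory.

**Assumption 2 (Random errors).** $\mathbb E[\xi\mid X]=0$ and $\mathbb E[\xi^2\mid X]\le1$ in every task.

Let $\mathfrak R(h,\varepsilon_D)=\inf_{\hat f}\sup\mathbb E\|\hat f-f\|^2$. The supremum is over $\Theta(h,\varepsilon_D)$ and all laws satisfying the two assumptions. With $P$ and $\nu$ as in the introduction, define
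$$r(n)=n^{-\frac{2\alpha}{2\alpha+d}},\qquad R_T=\Big(\frac{h^{d/\beta}}{n_T}\Big)^{\frac{2\beta}{2\beta+d}},\qquad R_D=\varepsilon_D^2+h^2n_S^{-2\beta/d},$$
$$R_{\rm pair}=\Big(\frac{h^{d/\beta}}{P}\Big)^{2/\nu},\qquad R_{\rm mix}=\begin{cases}h\,P^{1/2-\beta}\,n_T^{\beta-1}&\text{if } d=1\text{ and }\tfrac12<\beta\le1,\\ 0&\text{otherwise.}\end{cases}$$
Negative powers of zero are infinite.

## 2 Transfer Learning with Learned Fine-Tuning Directions

The method has two steps. The first uses the sources to build a small linear space that nearly contains $f$. The second fits the target sample in that space.

For dyadic $s$, partition the cube into cells of side $s$. Let $V_s$ be the space of piecewise polynomials of degree at most $\lceil\beta\rceil-1$ on these cells, and let $m_\beta$ be its dimension per cell. Write $\Pi_s$ for the orthogonal projection onto $V_s$ and $\Pi_s(x,x')$ for its kernel. For any other subspace $Z$, write $\Pi_Z$ for the projection onto $Z$.

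Fix an accuracy $\varepsilon\in(0,1]$. Let $u$ and $t$ be the largest dyadic scales with $u^\alpha\le\varepsilon$ and $ht^\beta\le\varepsilon$. Then $u\le t$. Put
$$V=V_u,\qquad D=u^{-d},\qquad a_s=hs^\beta+\varepsilon .$$

### 2.1 Step 1: Pre-Training

**Within-source tuples.** Take a scale $s\ge t$ and an integer $0\le m<n_S$. Cut each source into $\lfloor n_S/b\rfloor$ blocks of size $b=\min\{n_S,(m+1)s^{-d}\}$. Whenever an $s$-cell contains at least $m+1$ points of a block, keep the first $m+1$ of them. This gives a collection $\mathcal T_{s,m}$ of disjoint tuples. Its expected size is of order
$$M_{s,m}=Kn_S(1\wedge n_Ss^d)^m .$$

**Fits with local effects removed.** We use either $m=m_\beta$ and $Z_s=V_s$, or $m=0$, $s=1$ and $Z_s=\{0\}$. For a tuple $(x_0,\dots,x_m)$, let $e_1,\dots,e_m$ be the monomials in the rescaled coordinates of its cell, and put
$$\Delta(g)=\det\big[g(x_i),e_1(x_i),\dots,e_m(x_i)\big]_{i=0}^m .$$
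Define $\Delta(Y)$ by placing the responses in the first column. The functional $\Delta$ vanishes on $Z_s$. For $m=1$ it is simply $g(x_0)-g(x_1)$. Set
$$\hat f_s\in\operatorname*{argmin}_{v\in V}\ \frac1{M_{s,m}}\sum_{\mathcal T_{s,m}}\big(\Delta(Y)-\Delta(v)\big)^2+\|\Pi_{Z_s}v\|^2. \tag{1}$$
For $m=0$ this is the *pooled fit*. Smaller scales remove more of the contrasts but leave fewer tuples.

**Directions of possible bias.** For $\sigma\ge t$, define a self-adjoint operator on $V$ by
$$\langle v,\hat C_\sigma v\rangle=\frac1{M_{\sigma,1}}\sum_{(x,x')\in\mathcal T_{\sigma,1}}\sigma^d\,\Pi_\sigma(x,x')\,v(x)v(x'). \tag{2}$$
It uses no responses. Let $U_\sigma$ be the span of its eigenvectors with eigenvalue at least $\varepsilon^2/a_\sigma^2$, and let $W_s=\sum_{t\le\sigma\le s}U_\sigma$.

**Combining the scales.** Choose dyadic scales $t\le s_0\le s_1$. Let $\hat H_s$ be the operator of the quadratic part of (1), with a pseudo-inverse used if it is singular. Define nested spaces
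$$G_s=\sum_{s_0\le\sigma\le s}\big(Z_\sigma+\hat H_\sigma^{-1}W_\sigma\big)\quad(s_0\le s\le s_1),\qquad G_{2s_1}=V .$$
Let $\Gamma_s$ be the projection onto $G_{2s}\ominus G_s$, and put
$$\tilde f=\sum_{s_0\le s\le s_1}\Gamma_s\hat f_s .$$
Each direction is thus estimated at a scale where it is nearly free of bias. The directions in $G_{s_0}$ are left to the target.

### 2.2 Step 2: Local Fine-Tuning

The estimator $\hat f$ is the least squares fit to the target sample over $G_{s_0}+\operatorname{span}(\tilde f)$, clipped to $[-1,1]$. There are two boundary cases. If the prescribed $\varepsilon$ exceeds $1$, we output zero. Otherwise, if $h\le m_\beta^{\beta/d}\varepsilon$, we output the clipped pooled fit.

**Theorem 1.** *Under Assumptions 1 and 2, let*
$$\varepsilon^2=C_1L\big(r(Kn_S)+R_T+R_{\rm pair}+R_{\rm mix}\big)$$
*for a large constant $C_1$. Suppose that either $\beta\le1\vee d/4$, or $\beta\le d/2$ and $hn_S^{-\beta/d}\le\sqrt\varepsilon$. With $(m,s_0,s_1)$ chosen as in Appendix A.1,*
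$$\mathbb E\|\hat f-f\|^2\lesssim L^4\big(r(Kn_S)+R_T+R_{\rm pair}+R_{\rm mix}\big)$$
*uniformly over $\Theta(h,h)$. If $n_S\ge n_T$, the conclusion holds for every $\beta$, with $R_{\rm pair}$ and $R_{\rm mix}$ omitted from both displays.*

The first term is the cost of learning $f$ from all the source observations. The second is the cost of learning one contrast from the target. The last two come from covariate shift. No term increases with $K$.

Diverse sources permit estimation without a target sample. In that case we compute (1) on half of each source. We then fit a local polynomial to the residuals of each remaining half, and average these fits with equal weights.

**Theorem 2.** *Under Assumptions 1 and 2, for all $\alpha<\beta$, there is a source-only estimator with*
$$\mathbb E\|\hat f-f\|^2\lesssim L^C\big(r(Kn_S)+\varepsilon_D^2+h^2n_S^{-2\beta/d}\big)$$
*uniformly over $\Theta(h,\varepsilon_D)$.*

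The last term is the error of interpolating a contrast from $n_S$ *noiseless* observations.

**Remark 1 (Implementation).** Both procedures use only least squares and eigendecompositions in dimension $O(N)$. Step 1 uses no target observations, so its output can be stored for later fine-tuning. The tuning assumes that $\alpha,\beta,h$ and $\kappa$ are known.

## 3 The Minimax Price of Covariate Shift

### 3.1 Optimality

Define
$$\Psi=r(N)+\min\big\{r(n_T),\ R_D,\ R_T+R_{\rm pair}+R_{\rm mix}\big\}.$$

**Theorem 3.** *For all $0<\alpha<\beta$, $d\ge1$ and $\kappa>1$,*
$$\mathfrak R(h,\varepsilon_D)\gtrsim e^{-C\sqrt L}\,\Psi .$$
*If $\varepsilon_D=h$, then $\mathfrak R(h,h)\gtrsim\Psi$.*

Together, the three theorems give our main result.

**Corollary 1 (Minimax rate).** *Suppose $\beta\le1\vee d/4$ or $n_S\ge n_T$. Then*
$$e^{-C\sqrt L}\,\Psi\lesssim\mathfrak R(h,\varepsilon_D)\lesssim L^C\,\Psi .$$
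*Without a diversity constraint, $\Psi\lesssim\mathfrak R(h,h)\lesssim L^4\Psi$.*

The next result identifies the terms that are due to covariate shift.

**Proposition 1 (Common source design).** *If the model is restricted to $p_1=\dots=p_K$, the minimax risk lies between $c\Psi_0$ and $CL\Psi_0$, where*
$$\Psi_0=r(N)+\min\{r(n_T),\ \varepsilon_D^2,\ R_T\}.$$

Heterogeneity among the source designs therefore adds $R_{\rm pair}+R_{\rm mix}$ to the fine-tuning rate, and $h^2n_S^{-2\beta/d}$ to the diversity rate. We can also say how large each source must be for covariate shift to be free.

**Corollary 2 (Critical source size).** *Let $\alpha<\beta\le d/2$ and $h=\varepsilon_D=1$. Put $\varepsilon_0^2=r(N)$ and $Q=\varepsilon_0^{-d/\beta}$. Suppose $n_T\asymp Q/\varepsilon_0^2$, so that $\Psi_0\asymp r(N)$. Let*
$$n_*=\sqrt Q\vee Q\varepsilon_0^2 .$$
*If $n_S\ge n_*$, then $\mathfrak R\lesssim L^4r(N)$. If $n_S\le N^{-\tau}n_*$ for a fixed $\tau>0$, then $\mathfrak R\gtrsim N^{\tau'}r(N)$ for some $\tau'>0$.*

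### 3.2 Understanding the Role of Within-Source Pairs

Here the pooled bias is $\sum_kp_k\delta_k/\sum_kp_k$. It can be as rough as the densities, so a smooth target correction need not remove it. However, the part of the contrasts at scale $\sigma$ can bias a direction $v$ only if $K^{-1}\sum_k\|\Pi_\sigma(p_kv)\|^2$ is large. This quadratic form has trace $O(\sigma^{-d})$, so few directions are affected. It is quadratic in $p_k$, so pairs from the same source estimate it, as in (2).

This argument needs each contrast to be fixed before the covariates are drawn. Many analyses, including that of TransFusion, do not use this fact. They condition on an event for the designs that does not involve the parameters, and then use only the randomness of the noise. To describe such guarantees, take all densities uniform and define
$$\mathfrak R^{\rm cond}=\inf_{\hat f}\ \mathbb E_X\ \sup\ \mathbb E\big[\|\hat f-f\|^2\mid X\big].$$
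Here $X$ collects all the covariates, and the supremum is over $\Theta(h,h)$ and the noise laws.

**Proposition 2.** *For all $\alpha<\beta$,*
$$\mathfrak R^{\rm cond}\gtrsim\min\Big\{r(n_T),\ h^2,\ \big(h^{d/\beta}/P\big)^{2/(2+d/\alpha+d/\beta)}\Big\}.$$

Since $2+d/\alpha+d/\beta>\nu$, the last exponent is strictly worse than that of $R_{\rm pair}$. In the setting of Corollary 2, a conditional guarantee of order $r(N)$ requires $n_S\gtrsim Q$.

For example, take $d=4$, $\alpha=1/2$, $\beta=1$, $h=\varepsilon_D=1$ and $n_T\asymp K^{3/5}$. Up to logarithms, the risks are:

| Setting | Risk |
|---|---|
| Common source design, $n_S=2$ | $K^{-1/5}$ |
| Covariate shift, $n_S=2$ | $K^{-1/6}$ |
| Design-conditional guarantee, $n_S=2$ | at least $K^{-1/7}$ |
| Covariate shift with $n_S=1$, or target only | $K^{-3/25}$ |

## 4 Conclusion

In the presence of model shift, bounded covariate shift among the sources changes the minimax exponent. The number of within-source pairs determines the cost. An optimal method learns where the sources can be biased and spends the target sample there.

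Some cases remain open. When $\beta>1\vee d/4$ and $n_S<n_T$, the lower bound holds but we have not matched it in general, although Corollary 2 gives the critical source size for all $\beta\le d/2$. Our lower bounds use binary responses, which Assumption 2 allows, and we have not proved them for the Gaussian-noise submodel. We have also not addressed adaptation to unknown smoothness.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* 39.

Chai, J., Fan, J., Gao, C. and Yin, Q. (2026). SMART fine-tuning factor augmented neural Lasso. arXiv:2604.12288.

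Du, S. S., Koushik, J., Singh, A. and Póczos, B. (2017). Hypothesis transfer learning via transformation functions. *NeurIPS*.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hausman, J. A. and Taylor, W. E. (1981). Panel data and unobservable individual effects. *Econometrica* 49.

He, Z., Sun, Y., Liu, J. and Li, R. (2024). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.* 49.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

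Lin, H. and Reimherr, M. (2024). Smoothness adaptive hypothesis transfer learning. *ICML*.

Ma, C., Pathak, R. and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* 51.

Mundlak, Y. (1978). On the pooling of time series and cross section data. *Econometrica* 46.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, C., Wang, C., He, X. and Feng, X. (2023). Transfer learning for kernel-based regression. arXiv:2310.13966.

Wang, X., Oliva, J. B., Schneider, J. and Póczos, B. (2016). Nonparametric risk and stability analysis for multi-task learning problems. *IJCAI*.

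Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Xu, C., Xu, H., Kumar, S. and Wang, D. (2026). Optimal neural estimation for high-dimensional nonparametric regression under multisource covariate shift. arXiv:2610.40331.

## A Proof of Theorems

We write $n=n_S$, denote cells by $B$, and put $p_k(B)=\int_Bp_k$. The lemmas are proved in Appendix B. We use three standard facts.

**Approximation.** We have $|\Pi_s(x,x')|\lesssim s^{-d}$, and hence $v(x)^2\lesssim s^{-d}\|v\|^2$ for $v\in V_s$. If $g\in\mathcal H^\gamma(c)$ with $\gamma\in\{\alpha,\beta\}$, then $\|g-\Pi_sg\|_\infty\lesssim cs^\gamma$. Also $\mathcal H^\beta(1)\subset\mathcal H^\alpha(C)$.

**Matrix Bernstein** (Tropp, 2012). Let $S_i$ be independent centered self-adjoint $q\times q$ matrices with $\|S_i\|\le R$ and $\|\sum_i\mathbb ES_i^2\|\le w$. Then $\mathbb P(\|\sum_iS_i\|\ge x)\le2q\exp\{-x^2/(2w+2Rx/3)\}$.

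**Clipped least squares** (Györfi et al., 2002, Theorem 11.3). Let $G$ be a fixed linear space. Since $|f|\le1$, under Assumptions 1 and 2 the clipped target fit over $G$ satisfies
$$\mathbb E\|\hat f-f\|^2\lesssim \frac{(1+\log n_T)\dim G}{n_T}+\operatorname{dist}(f,G)^2. \tag{3}$$

The first lemma describes the tuples. Let $\mathbb E_{k,B}$ denote expectation over an i.i.d. tuple with density $p_k1_B/p_k(B)$.

**Lemma 1.** *Let $m\le m_\beta$ and $M=M_{s,m}$. There are weights $w_{k,B}\asymp1$ such that, for integrable functions $F_k$ of a tuple from source $k$,*
$$\mathbb E\,\frac1M\sum_{\mathcal T_{s,m}}F_k=\frac{s^d}K\sum_{k,B}w_{k,B}\,\mathbb E_{k,B}F_k. \tag{4}$$
*Suppose each tuple determines a self-adjoint operator $\Xi$ on $V$ with $\|\Xi v\|^2\lesssim D\sum_iv(x_i)^2$. If $M\ge LD$, then $M^{-1}\sum\Xi$ is within $C\sqrt{LD/M}$ of its mean with probability at least $1-N^{-3}$.*

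The second lemma gives the form of the bias. Below, $C_0$ is a large constant.

**Lemma 2.** *Suppose $M=M_{s,m}\ge C_0LD$. On a covariate event of probability at least $1-N^{-3}$, we have $\hat H_s\succeq cI$ and*
$$\hat f_s=\Pi_uf-\Pi_{Z_s}f+\hat H_s^{-1}(z_s+z_s'+\zeta_s),$$
*where:*

*(a) $\mathbb E\|z_s'\|^2\lesssim Da_s^2/M$.*

*(b) Given the covariates, $\zeta_s$ is centered with covariance at most $C\hat H_s/M$.*

*(c) $z_s\in V$ is deterministic, and $\langle z_s,v\rangle=K^{-1}\sum_k\langle p_kv,\tilde g_k\rangle$ for $v\in V$. The functions $\tilde g_k$ satisfy $\|\tilde g_k\|\lesssim a_s$, and $\|\tilde g_k-\Pi_\sigma\tilde g_k\|\lesssim a_\sigma$ for $t\le\sigma\le s$.*

In particular $\|z_s\|\lesssim a_s$. Writing $\mathcal E$ for the event of the lemma, we get
$$\mathbb E\big[\operatorname{dist}(f-\hat f_s,Z_s)^2\,1_{\mathcal E}\big]\lesssim a_s^2+D/M. \tag{5}$$

The third lemma shows that the learned directions capture the bias. Put
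$$D_s=\max_{t\le\sigma\le s}\sigma^{-d}a_\sigma^2/\varepsilon^2 .$$

**Lemma 3.** *Suppose $n\ge2$ and $M_{\sigma,1}\ge C_0LD(a_\sigma/\varepsilon)^4$ for $t\le\sigma\le s_1$. On a covariate event of probability at least $1-CLN^{-3}$, for all $s_0\le s\le s_1$,*
$$\dim W_s\lesssim LD_s,\qquad \operatorname{dist}(z_s,W_s)\lesssim L\varepsilon .$$

### A.1 Proof of Theorem 1

If $\varepsilon>1$ there is nothing to prove. Otherwise $D\asymp\varepsilon^{-d/\alpha}$, and the choice of $\varepsilon$ gives
$$Kn\,\varepsilon^2\gtrsim C_1LD. \tag{6}$$
In particular there are $O(L)$ scales above $u$. Because the output is clipped, the failure events of the lemmas add only $O(LN^{-3})=O(\varepsilon^2)$ to the risk.

By (5) with $m=0$, the clipped pooled fit satisfies
$$\mathbb E\|\hat f-f\|^2\lesssim h^2+\varepsilon^2. \tag{7}$$
This settles the case $h\le m_\beta^{\beta/d}\varepsilon$. From now on $h>m_\beta^{\beta/d}\varepsilon$, so $a_\sigma\asymp h\sigma^\beta$ for $\sigma\ge t$.

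**Sufficient conditions.** Suppose that $M_{s,m}\asymp M_{s,1}$ for $s_0\le s\le s_1$, and that the following hold:

- (C1) $M_{\sigma,1}\gtrsim C_1LD(a_\sigma/\varepsilon)^4$ for $t\le\sigma\le s_1$.
- (C2) $M_{s_1,1}\,\varepsilon^2\gtrsim D$.
- (C3) $M_{s,1}\,\varepsilon^2\gtrsim D_s$ for $s_0\le s<s_1$.
- (C4) $n_T\,\varepsilon^2\gtrsim D_{s_0}$.

For large $C_1$, (C1) lets us apply Lemmas 2 and 3. Let $\mathcal E$ be the intersection of their events. On $\mathcal E$ we have $\dim G_s\lesssim L^2D_s$ for $s\le s_1$. The projection $\Gamma_s$ annihilates $Z_s+\hat H_s^{-1}W_s$, so
$$\Gamma_s(\hat f_s-\Pi_uf)=\Gamma_s\hat H_s^{-1}\big(z_s-\Pi_{W_s}z_s+z_s'+\zeta_s\big).$$
The objects $\Gamma_s$, $\hat H_s$ and $\mathcal E$ depend only on the covariates. Hence
$$\mathbb E\big[\|\Gamma_s(\hat f_s-\Pi_uf)\|^21_{\mathcal E}\big]\lesssim L^2\varepsilon^2+\frac{Da_s^2}{M_{s,1}}+\frac{\mathbb E[\operatorname{rank}(\Gamma_s)1_{\mathcal E}]}{M_{s,1}}\lesssim L^2\varepsilon^2 .$$
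The middle term is bounded by (C1). The last is bounded by (C2) when $s=s_1$, and by (C3) and $D_{2s}\lesssim D_s$ otherwise.

On $V$ we have the orthogonal decomposition $I=\Pi_{G_{s_0}}+\sum_s\Gamma_s$. Summing over $s$ and adding the approximation error gives
$$\mathbb E\big[\operatorname{dist}\big(f,\,G_{s_0}+\operatorname{span}(\tilde f)\big)^2\,1_{\mathcal E}\big]\lesssim L^3\varepsilon^2 .$$
Now apply (3) conditionally on the sources and use (C4). The risk is $O(L^3\varepsilon^2)$, as claimed.

**Choice of the scales.** Put
$$\ell=n^{-1/d},\qquad t_*=(\varepsilon/h)^{1/\beta}\in[t,2t),\qquad s_*=(\sqrt\varepsilon/h)^{1/\beta}\ge t_* .$$
For $\sigma\gtrsim\ell$ we have $M_{\sigma,m}\asymp Kn$. For $\sigma\lesssim\ell$ and $n\ge2$ we have $M_{\sigma,1}\asymp P\sigma^d$. Also, $R_T\le\varepsilon^2$ is equivalent to
$$n_T\varepsilon^2t_*^d\ge1. \tag{8}$$

*Case 1: $\ell\le t_*$.* Then $n\ge(h/\varepsilon)^{d/\beta}>m_\beta$. Take $m=m_\beta$ and $s_0=s_1=t$. Conditions (C1) and (C2) follow from (6), (C3) is empty, and (C4) follows from (8). This case uses no restriction on $\beta$ and neither $R_{\rm pair}$ nor $R_{\rm mix}$. By (8) it applies whenever $n\ge n_T$, which proves the last sentence of the theorem.

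*Case 2: $\ell>t_*$.* Here $n\ge2$, because $R_{\rm pair}$ is finite. Consider the power function
$$\Phi(\sigma)=P\sigma^d\Big(\frac{\varepsilon}{h\sigma^\beta}\Big)^4 .$$
Since $\nu\ge2$, the choice of $\varepsilon$ gives $P\varepsilon^\nu h^{-d/\beta}\ge C_1L$. The two entries of the maximum in $\nu$ then give $\Phi(t_*)\gtrsim C_1LD$ and $\Phi(s_*)\gtrsim C_1LD$. By monotonicity,
$$\Phi(\sigma)\gtrsim C_1LD\quad\text{for }t\le\sigma\lesssim s_*,\quad\text{and for all }\sigma\ge t\text{ if }\beta\le d/4. \tag{9}$$
Choose $m$ and $s_1$ as follows.

- If $\beta\le1$, take $m=1$, and let $s_1$ be the largest dyadic scale not exceeding $\ell\wedge s_*$.
- If $\beta>1$ and $n>m_\beta$, take $m=m_\beta$, and let $s_1$ be the largest dyadic scale not exceeding $\ell$.
- If $\beta>1$ and $n\le m_\beta$, take $m=0$ and $s_1=1\asymp\ell$.

In each case $t\le s_1\lesssim\ell$. When $\beta>1$, the hypotheses give $\beta\le d/4$ or $\ell\le s_*$. So (9) implies (C1). Condition (C2) follows from (6) if $s_1\asymp\ell$, and from $\Phi(s_*)=Ps_*^d\varepsilon^2$ if $s_1\asymp s_*$.

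If $\beta\le d/2$, take $s_0=s_1$. Then $D_{s_0}\asymp t^{-d}$, so (C4) follows from (8), and (C3) is empty.

The remaining possibility is $d=1$ and $1/2<\beta\le1$. Here $D_s\asymp h^2s^{2\beta-1}/\varepsilon^2$. Define $s_\dagger$ by
$$s_\dagger^{2\beta-1}=n_T\varepsilon^4/h^2. \tag{10}$$
By (8), $s_\dagger\ge t_*$. Let $s_0$ be the largest dyadic scale not exceeding $s_1\wedge s_\dagger$. Then (C4) holds. If $s_0\le s<s_1$, then $s>s_\dagger/2$, and
$$\frac{M_{s,1}\varepsilon^2}{D_s}\asymp\frac{P\varepsilon^4s^{2-2\beta}}{h^2}\gtrsim\frac{Ps_\dagger}{n_T}=\Big(\frac{\varepsilon^2}{R_{\rm mix}}\Big)^{\frac2{2\beta-1}}\ge1. \tag{11}$$
This is (C3). Finally, in every case either $m=1$ or $s_0=s_1\gtrsim\ell$, so $M_{s,m}\asymp M_{s,1}$. ∎

### A.2 Proof of Theorem 2

Let $C_2$ be a large constant. If $n\le C_2L$, then $h^2\lesssim L^{2\beta/d}R_D$, and (7) with $\varepsilon^2=C_1Lr(Kn)$ suffices. Otherwise take
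$$\varepsilon^2=C_1Lr(Kn)+h^2(C_2L/n)^{2\beta/d}.$$
We may assume $\varepsilon\le1$. Then (6) holds and $nt^d\ge2^{-d}C_2L$.

Compute $\hat f_t$ with $m=m_\beta$ from the first half of every source. By (5), $f-\hat f_t=z+e$ with $z\in V_t$ and $\mathbb E\|e\|^21_{\mathcal E}\lesssim\varepsilon^2$.

Let $\mathrm{LS}_k$ denote least squares over $V_t$ on the second half of source $k$. By matrix Bernstein and a union bound, all $K$ empirical Gram operators are at least $I/(2\kappa)$ with probability at least $1-N^{-1}$. Output the clipped version of
$$\hat f_t+\frac1K\sum_k\mathrm{LS}_k(Y-\hat f_t).$$
On these events, the error before clipping is
$$\Pi_t\bar\delta-e+\frac1K\sum_k\mathrm{LS}_k(e+\delta_k-\Pi_t\delta_k)+\frac1K\sum_k\mathrm{LS}_k(\xi).$$
The first term has norm at most $\varepsilon_D$. For any $g$, $\|\mathrm{LS}_k(g)\|^2$ is at most $2\kappa$ times the empirical mean of $g^2$. Since $e$ is independent of the second halves, the third term has mean square $O(\varepsilon^2)$. The summands of the last term are independent and centered given the covariates, so its mean square is $O(t^{-d}/(Kn))=O(\varepsilon^2)$. The failure events contribute $O(1/N)=O(\varepsilon^2)$. ∎

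### A.3 Proof of Theorem 3

Take $p_0=1$ and responses in $\{\pm1\}$. An observation with covariate density $p$ and regression function $g$ has density $p(x)(1+yg(x))$ with respect to the uniform law. Assumption 2 holds. If $|g'|\le1/2$, the Kullback–Leibler divergence between signs with means $g$ and $g'$ is at most $\frac43(g-g')^2$. We write $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 4.** *Let $\theta$ be uniform on $\{\pm1\}^J$. Let $\psi_1,\dots,\psi_J$ be orthogonal functions of equal norm, and put $\eta^2=\sum_j\|\psi_j\|^2$. Let $f_\theta=f_*+\sum_j\theta_j\psi_j$, where $|f_*|\le1/2$.*

*(a) If $I(\theta;\text{data})\le J/8$, then every estimator has $\mathbb E\|\hat f-f_\theta\|^2\ge\eta^2/4$.*

*(b) Suppose that, given $\theta$, the source densities and regression functions $(p_k,f_k)$ are i.i.d. with $\mathbb E[f_k\mid\theta]=f_\theta$. Suppose that Assumption 1 holds, $f_k\in\mathcal H^\alpha(1/2)$ and $f_k-f_{k'}\in\mathcal H^\beta(h)$. If*
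$$\mathbb E\|f_k-f_\theta\|^2\le K\eta^2/16\quad\text{and}\quad I(\theta;\text{sources})+3n_T\eta^2\le J/8,$$
*then $\mathfrak R(h,0)\ge\eta^2/16$.*

**A family of bumps.** Fix smooth functions $\chi$ and $\varphi$ that are compactly supported in the open unit cube and bounded by $1$. Require $\chi=1$ on $[1/4,3/4]^d$, $\int\varphi=0$ and $\varphi\ne0$.

In the lower bounds, $u$ and $s$ are real numbers with $\varepsilon^{1/\alpha}\le u\le s\le1$. Choose dyadic $s'\in(s/2,s]$ and $u'\in(u/8,u/4]$. Let $\chi_B$ be the copy of $\chi$ on the $s'$-cell $B$. Tile the central cube of $B$, on which $\chi_B=1$, by $J_0=(s'/2u')^d$ cubes of side $u'$. Place a copy $\varphi_j$ of $\varphi$ on each. There are $J\asymp u^{-d}$ bumps in all. For a small constant $c_0$, put
$$f_\theta=c_0\varepsilon\sum_j\theta_j\varphi_j. \tag{12}$$
Then $f_\theta\in\mathcal H^\alpha(Cc_0)$ and $\eta\asymp c_0\varepsilon$.

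The next lemma uses covariate shift to hide this family from the sources.

**Lemma 5.** *There is a constant $C_3$ with the following property. Let $C_3r(N)\le\varepsilon^2\le r(n_T)\wedge1$. Let $\varepsilon^{1/\alpha}\le u\le s$ and $n_T\varepsilon^2u^d\le1$, with $s\le1$ if $n=1$. Then $\mathfrak R(h,0)\gtrsim\varepsilon^2$ under either of these conditions:*

*(A) $\varepsilon\le hs^\beta$ and $Ps^du^d\{\varepsilon^2+(\varepsilon/(hs^\beta))^4\}\le2$.*

*(B) $\varepsilon(s/u)^{d/2}\le hs^\beta$ and $Ps^du^d\varepsilon^2\le1$.*

The last lemma gives the interpolation floor.

**Lemma 6.** $\mathfrak R(h,0)+r(N)\gtrsim e^{-C\sqrt L}\min\{r(n_T),\,h^2n^{-2\beta/d},\,R_T\}$.

We now treat the terms of $\Psi$ in turn. Note that $\mathfrak R(h,\varepsilon_D)\ge\mathfrak R(h,0)$.

*The pooled term.* Use (12) with $\varepsilon^2=r(N)$, $u=\varepsilon^{1/\alpha}$ and $s=1$. Take uniform densities and $\delta_k=0$. The information is $O(c_0^2N\varepsilon^2)=O(c_0^2J)$. Lemma 4(a) gives
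$$\mathfrak R(h,0)\gtrsim r(N). \tag{13}$$

*The target term.* If $\varepsilon_D>0$, use (12) with $\varepsilon^2=\varepsilon_D^2\wedge R_T$, $u=(\varepsilon/h)^{1/\beta}$ and $s=1$. Take uniform densities and $\delta_k=-f_\theta\in\mathcal H^\beta(h)$. Then $\|\bar\delta\|\le\varepsilon_D$. The sources carry no information, and the target carries $O(c_0^2n_T\varepsilon^2)=O(c_0^2J)$. Thus
$$\mathfrak R(h,\varepsilon_D)\gtrsim\varepsilon_D^2\wedge R_T. \tag{14}$$
Together with Lemma 6 and (13), this gives
$$\mathfrak R(h,\varepsilon_D)\gtrsim e^{-C\sqrt L}\min\{r(n_T),R_D,R_T\}. \tag{15}$$
When $\varepsilon_D=h$ we have $R_D\le2\varepsilon_D^2$, so (14) gives (15) without the exponential factor.

*The pair term.* Let $\varepsilon^2=\min\{r(n_T),h^2,R_{\rm pair}\}$. By (13) we may assume $\varepsilon^2\ge C_3r(N)$. Put $u=\varepsilon^{1/\alpha}$, so that $n_T\varepsilon^2u^d\le1$. If $n=1$, take $s=1$. If $n\ge2$, take
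$$s=(\varepsilon/h)^{1/\beta}\ \text{ when }\beta\le d/4,\qquad s=(\sqrt\varepsilon/h)^{1/\beta}\ \text{ when }\beta>d/4 .$$
In each case $s\ge u$, and $P\varepsilon^\nu\le h^{d/\beta}$ implies condition (A). Hence $\mathfrak R(h,0)\gtrsim\varepsilon^2$.

*The mixed term.* Let $d=1$, $1/2<\beta\le1$ and $\varepsilon^2=\min\{r(n_T),h^2,R_{\rm mix}\}$. We may assume $n\ge2$ and $n_T\ge1$, since otherwise $R_{\rm pair}$ or $R_T$ is infinite. If $\varepsilon^2\le R_T$, then
$$\min\{r(n_T),R_D,R_{\rm mix}\}\le2\min\{r(n_T),R_D,R_T\},$$
and (15) suffices. So assume $\varepsilon^2>R_T$ and, by (13), $\varepsilon^2\ge C_3r(N)$.

Take $u=1/(n_T\varepsilon^2)$ and $s=s_\dagger$ from (10). Then $\varepsilon^{1/\alpha}\le u<(\varepsilon/h)^{1/\beta}<s$ and $\varepsilon(s/u)^{1/2}=hs^\beta$. By the identity in (11), $Psu\varepsilon^2=Ps_\dagger/n_T\le1$. Condition (B) holds, so $\mathfrak R(h,0)\gtrsim\varepsilon^2$.

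Since $R_D\le2h^2$, adding the four bounds proves the theorem. ∎

### A.4 Proof of Corollaries 1 and 2

For $n_T\ge1$, applying (3) to $V_s$ with $s\asymp n_T^{-1/(2\alpha+d)}$ gives risk $O(Lr(n_T))$. If $n_T\ge Kn$, this is $O(Lr(N))$. Otherwise $r(Kn)\asymp r(N)$, and we use whichever of this bound, Theorem 1 and Theorem 2 is smallest. When $\varepsilon_D=h$, we use (7) in place of Theorem 2. With Theorem 3, this proves Corollary 1.

For Corollary 2, we may assume $N$ is large. Then $Kn\asymp N$, because $n_T$ is polynomially smaller than $N$. Note that $Nn_*=\varepsilon_0^{-\nu}$. If $n\ge n_*$, then $R_{\rm pair}\lesssim\varepsilon_0^2$ and $n^{-\beta/d}\le\sqrt{\varepsilon_0}$, so Theorem 1 applies. If $n\le N^{-\tau}n_*$, then $R_{\rm pair}\ge N^{2\tau/\nu}\varepsilon_0^2$. Both $r(n_T)$ and $R_D$ also exceed $\varepsilon_0^2$ by a power of $N$, so Theorem 3 gives the claim. ∎

### A.5 Proof of Proposition 1

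The bounds (13) and (14) use uniform densities, so they give the lower bound.

For the upper bound, we may assume $Kn\ge n_T$ and $\varepsilon^2=C_1Lr(Kn)\le1$. Apply Lemma 2 with $m=0$ to the function $f+\bar\delta\in\mathcal H^\alpha(C)$ and the contrasts $\delta_k-\bar\delta$. These contrasts sum to zero and the source density is common, so
$$z_1=\Pi_u\big[p_1\,(I-\Pi_u)(f+\bar\delta)\big],\qquad \|z_1\|\lesssim\varepsilon .$$
On $\mathcal E$, the pooled fit therefore estimates $f+\bar\delta$ with mean square error $O(\varepsilon^2)$. Clipping it gives risk $O(\varepsilon^2+\varepsilon_D^2)$.

If $R_T\le\varepsilon_D^2$, apply (3) to $V_s+\operatorname{span}(\hat f_1)$ with $h^2s^{2\beta}\asymp R_T$. Since $\bar\delta\in\mathcal H^\beta(h)$, the risk is $O(\varepsilon^2+LR_T)$. The target-only fit supplies the remaining entry of the minimum. ∎

### A.6 Proof of Proposition 2

Let $\varepsilon^2$ be the stated minimum. Use (12) with $u=\varepsilon^{1/\alpha}$ and $s=(\varepsilon/h)^{1/\beta}$. Given the covariates, set
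$$\delta_k=-\sum_Bf_\theta(x_B)\chi_B ,$$
where the sum is over the cells that contain exactly one point $x_B$ of source $k$. Then $\delta_k\in\mathcal H^\beta(h)$ for small $c_0$, and $f_\theta+\delta_k$ vanishes at each such point.

The expected number of other source points is at most $Ps^d$. Hence
$$I(\theta;\text{data})\lesssim c_0^2\varepsilon^2(Ps^d+n_T)\lesssim c_0^2J .$$
The Bayes risk of a prior that depends on $X$ is a lower bound for $\mathfrak R^{\rm cond}$, so Lemma 4(a) completes the proof. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

A block of source $k$ yields a tuple in $B$ with probability $\pi_{k,B}=\mathbb P\{\mathrm{Bin}(b,p_k(B))\ge m+1\}$. A union bound gives $\pi_{k,B}\lesssim(bs^d)^{m+1}$. For the reverse inequality, lower the success probability to $q=s^d/(2\kappa)\le1/2$. Since $b\ge m+1$ and $bq\le m+1$,
$$\pi_{k,B}\ge\binom b{m+1}q^{m+1}(1-q)^b\gtrsim(bs^d)^{m+1}.$$
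Selection depends only on cell labels, so a selected tuple has the law defining $\mathbb E_{k,B}$. Thus (4) holds with $w_{k,B}=K\lfloor n/b\rfloor\pi_{k,B}/(Ms^d)$. This is of order one because $bs^d\asymp1\wedge ns^d$.

The hypothesis on $\Xi$ gives $\|\Xi\|\lesssim D$ and $\|\mathbb E_{k,B}\Xi^2\|\lesssim Ds^{-d}$. It also shows that $\Xi$ annihilates functions vanishing on its cell. Being self-adjoint, $\Xi$ therefore acts only on functions supported in that cell.

A block has at most one tuple per cell. Its contribution to $M^{-1}\sum\Xi$ is thus block diagonal, with norm $O(D/M)$. Different blocks are independent. By (4), the sum of their second moments, $M^{-2}\mathbb E\sum\Xi^2$, has norm $O(D/M)$. Since $\dim V\lesssim D\le N$, matrix Bernstein gives the claim. ∎

### B.2 Proof of Lemma 2

The functional $\Delta$ is a combination of $m+1$ point evaluations with bounded coefficients. Let $\phi\in V$ represent it on $V$. Then $\phi$ is supported in the tuple's cell, is orthogonal to $Z_s$, and satisfies $\|\phi\|^2\lesssim D$. We have
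$$\hat H_s=\frac1M\sum\phi\otimes\phi+\Pi_{Z_s}.$$

Let $\Pi^{k,B}$ be the projection onto $\operatorname{span}(e_1,\dots,e_m)$ in $L^2(p_k1_B)$. Let $\mathsf G_{k,B}$ be the Gram matrix of the $e_i$ under $\mathbb E_{k,B}$. By Assumption 1, $\det\mathsf G_{k,B}\asymp1$. Andréief's identity (the integral form of Cauchy–Binet) and the Schur complement formula give
$$\mathbb E_{k,B}[\Delta(v)\Delta(g)]=\frac{(m+1)!\,\det\mathsf G_{k,B}}{p_k(B)}\int_Bv\,(g-\Pi^{k,B}g)\,p_k .$$
By (4), there are weights $\omega_{k,B}\asymp1$ such that, for bounded functions $g_k$,
$$\mathbb E\,\frac1M\sum\Delta(v)\Delta(g_k)=\frac1K\sum_{k,B}\omega_{k,B}\int_Bv\,(g_k-\Pi^{k,B}g_k)\,p_k. \tag{16}$$

Taking $g_k=v$ shows that
$$\langle v,\mathbb E\hat H_sv\rangle\asymp\|v-\Pi_{Z_s}v\|^2+\|\Pi_{Z_s}v\|^2=\|v\|^2 .$$
Lemma 1 with $\Xi=\phi\otimes\phi$ then gives $\hat H_s\succeq cI$ with the stated probability.

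Now take $g_k=\delta_k-\Pi_{Z_s}\delta_k+f-\Pi_uf$. Then $\|g_k\|_\infty\lesssim a_s$, and
$$\Delta(Y)=\Delta(\Pi_uf)+\Delta(g_k)+\Delta(\xi).$$
Write $M^{-1}\sum\phi\,\Delta(g_k)=z_s+z_s'$, where $z_s$ is the mean, and put $\zeta_s=M^{-1}\sum\phi\,\Delta(\xi)$. The normal equations read
$$\hat H_s\hat f_s=(\hat H_s-\Pi_{Z_s})\Pi_uf+z_s+z_s'+\zeta_s .$$
Since $\hat H_s$ is the identity on $Z_s$, the expansion follows.

For (a), blocks are independent and the vectors $\phi$ within a block are orthogonal. Hence
$$\mathbb E\|z_s'\|^2\le M^{-2}\,\mathbb E\sum\|\phi\|^2\Delta(g_k)^2\lesssim Da_s^2/M .$$

For (b), the tuples are disjoint. Given the covariates, the variables $\Delta(\xi)$ are therefore independent and centered, with bounded variance.

For (c), use (16) and set $\tilde g_k=\omega_{k,B}(g_k-\Pi^{k,B}g_k)$ on $B$. The map $I-\Pi^{k,B}$ is a contraction in $L^2(p_k1_B)$, so $\|\tilde g_k\|\lesssim a_s$. On each $B$, the function $\tilde g_k$ equals $\omega_{k,B}(\delta_k+f-\Pi_uf)$ plus a polynomial that $\Pi_\sigma$ reproduces. Thus $\|\tilde g_k-\Pi_\sigma\tilde g_k\|\lesssim h\sigma^\beta+\varepsilon$. ∎

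### B.3 Proof of Lemma 3

Let $C_\sigma=\mathbb E\hat C_\sigma$. By (4),
$$\langle v,C_\sigma v\rangle=\frac1K\sum_{k,B}\frac{w_{k,B}\,\sigma^{2d}}{p_k(B)^2}\,\|1_B\Pi_\sigma(p_kv)\|^2\asymp\frac1K\sum_k\|\Pi_\sigma(p_kv)\|^2. \tag{17}$$
The map $v\mapsto\Pi_\sigma(p_kv)$ has norm at most $\kappa$ and rank $O(\sigma^{-d})$. So $C_\sigma\succeq0$ and $\operatorname{tr}C_\sigma\lesssim\sigma^{-d}$.

Put $\tau_\sigma=\varepsilon^2/a_\sigma^2\le1$. The summands of (2) correspond to the operators
$$\Xi v=\tfrac12\sigma^d\,\Pi_\sigma(x,x')\big\{v(x)\Pi_u(x',\cdot)+v(x')\Pi_u(x,\cdot)\big\},$$
which satisfy the hypothesis of Lemma 1. With the stated probability, $\|\hat C_\sigma-C_\sigma\|\le\tau_\sigma/2$ for all $t\le\sigma\le s_1$.

On this event, $\langle v,C_\sigma v\rangle\ge\tau_\sigma/2$ for unit vectors $v\in U_\sigma$. Hence $\dim U_\sigma\le2\operatorname{tr}C_\sigma/\tau_\sigma\lesssim D_\sigma$, which gives the dimension bound.

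Let $v\in V$ be a unit vector orthogonal to $W_s$. Then $\langle v,C_\sigma v\rangle\le3\tau_\sigma/2$ for $t\le\sigma\le s$. Decompose
$$\tilde g_k=\Pi_s\tilde g_k+\sum_{t\le\sigma<s}(\Pi_\sigma-\Pi_{2\sigma})\tilde g_k+(I-\Pi_t)\tilde g_k .$$
By Lemma 2(c), the piece at scale $\sigma$ lies in $V_\sigma$ and has norm $O(a_\sigma)$. The last piece has norm $O(\varepsilon)$. By Cauchy–Schwarz and (17),
$$|\langle z_s,v\rangle|\lesssim\sum_{t\le\sigma\le s}a_\sigma\langle v,C_\sigma v\rangle^{1/2}+\varepsilon\lesssim L\varepsilon .$$
Taking the supremum over $v$ completes the proof. ∎

### B.4 Proof of Lemma 4

(a) Let $\hat\theta_j$ be the sign of $\langle\hat f-f_*,\psi_j\rangle$. Then
$$\|\hat f-f_\theta\|^2\ge\frac{\eta^2}J\sum_j1\{\hat\theta_j\ne\theta_j\}.$$
Put $I_j=I(\theta_j;\text{data})$. The coordinates of $\theta$ are independent, so $\sum_jI_j\le J/8$. Pinsker's inequality gives $\mathbb P(\hat\theta_j\ne\theta_j)\ge1/2-\sqrt{I_j/2}$. By concavity, the average of these probabilities is at least $1/4$.

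(b) Take the target function $f=K^{-1}\sum_kf_k$ and the contrasts $\delta_k=f_k-f$. By convexity, this parameter lies in $\Theta(h,0)$. Also $\mathbb E\|f-f_\theta\|^2\le\eta^2/16$.

Compare the target sample with one whose regression function is $f_*$. Convexity of the divergence gives
$$I(\theta;\text{target}\mid\text{sources})\le\tfrac43n_T\,\mathbb E\|f-f_*\|^2\le3n_T\eta^2 .$$
So part (a) applies, and the triangle inequality gives $(\mathbb E\|\hat f-f\|^2)^{1/2}\ge\eta/2-\eta/4$. ∎

### B.5 Proof of Lemma 5

We choose $c_0$ small first, and then $C_3$ large. The bounds on $\varepsilon$ imply $n_T\le N/2$ and $Kn\varepsilon^2u^d\ge C_3/2$. Either (A) or (B) then gives $(n-1)s^d\le4/C_3$. Therefore
$$ns^d\le1,\qquad K\varepsilon^2\ge C_3/2. \tag{18}$$

**The prior.** Use the family (12), and let $\rho=\min\{1/2,\,1-1/\kappa\}$. Given $\theta$, draw a sign $S$ and a vector $\lambda\in[-1,1]^{J_0}$, independently for every source $k$ and cell $B$. On $B$, set
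$$p_k=1+\rho\sum_{j\in B}\lambda_j\varphi_j,\qquad f_k=f_\theta-aS\chi_B .$$
We choose $a$ and the law of $(S,\lambda)$ so that, given $\theta$,
$$\mathbb ES=0,\qquad \mathbb E\lambda=0,\qquad \rho a\,\mathbb E[S\lambda_j]=c_0\varepsilon\,\theta_j. \tag{19}$$

Under (A), take $a=\sqrt{c_0}\,hs^\beta$ and $\gamma=c_0\varepsilon/(\rho a)\le1$. Let $S$ be uniform and $\lambda_j=\gamma S\theta_j$.

Under (B), let $\lambda$ be uniform on $\{\pm1\}^{J_0}$, and let
$$\mathbb E[S\mid\lambda]=\sin\Big(J_0^{-1/2}\sum_{j\in B}\lambda_j\theta_j\Big).$$
Then $\mathbb E[S\lambda_j]=\gamma\theta_j$, where
$$\gamma=\sin(J_0^{-1/2})\cos^{J_0-1}(J_0^{-1/2})\ge\frac1{4\sqrt{J_0}} .$$
Take $a=c_0\varepsilon/(\rho\gamma)$. Condition (B) gives $a\lesssim c_0hs^\beta$.

In both cases $\rho a\gamma=c_0\varepsilon$ and (19) holds. Moreover $\mathbb E[f_k\mid\theta]=f_\theta$ and $f_k-f_\theta\in\mathcal H^\beta(C\sqrt{c_0}\,h)$. For small $c_0$, the density and smoothness conditions of Lemma 4(b) hold. For large $C_3$, (18) gives $\mathbb E\|f_k-f_\theta\|^2\le1\le K\eta^2/16$.

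**The information in one cell.** Since $\int\varphi_j=0$, the cell labels of the source points are uniform and independent of all parameters. Given these labels and $\theta$, the groups of observations indexed by $(k,B)$ are independent. A group of size $l$ has density
$$q_\theta=\mathbb E\prod_{i=1}^lp_k(x_i)\big(1+y_if_k(x_i)\big)$$
with respect to the uniform law on $(B\times\{\pm1\})^l$. Here $\mathbb E$ averages over $(S,\lambda)$.

By (19), and because $\chi_B=1$ on the bumps, $\mathbb Ep_k=1$ and $\mathbb E[p_kf_k]=0$. Hence $q_\theta=1$ when $l=1$. Isolated observations carry no information.

For $l\ge2$, put $H=\prod_ip_k(x_i)$ and write
$$\prod_{i=1}^l\big(1-y_iaS\chi_B(x_i)\big)=q_++Sq_- .$$
Neither $q_+$ nor $q_-$ depends on $\theta$, and they satisfy $q_+\ge2^{-l}$ and $|q_-|\le2^la$. Dropping $f_\theta$ from the product changes it by at most $C^lc_0\varepsilon$, so
$$\big|q_\theta-q_+\,\mathbb EH-q_-\,\mathbb E[SH]\big|\le C^lc_0\varepsilon .$$

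Under (A), expanding $H$ in powers of $\gamma S$ gives $|\mathbb EH-1|\le2^l\gamma^2$ and $|\mathbb E[SH]|\le2^l\gamma$. Put $q_0=q_+$.

Under (B), $\mathbb EH$ does not depend on $\theta$. Put $q_0=q_+\mathbb EH$. The product $H$ involves at most $l$ coordinates of $\lambda$. Removing them from the sine changes it by at most $l/\sqrt{J_0}\le4l\gamma$, and leaves a centered variable independent of $H$. So $|\mathbb E[SH]|\le C^l\gamma$.

In both cases $q_0$ is a probability density that does not depend on $\theta$, and $q_0\ge4^{-l}$. Recall that $a\gamma\lesssim c_0\varepsilon$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(q_\theta\,\|\,q_0)\le C^lc_0^2\,\iota,\qquad \iota=\begin{cases}\varepsilon^2+(\varepsilon/(hs^\beta))^4&\text{under (A)},\\ \varepsilon^2&\text{under (B)}.\end{cases}$$

**The total information.** Summing over the groups and using $ns^d\le1$,
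$$I(\theta;\text{sources})\le K(s')^{-d}\sum_{l\ge2}\binom nl(s')^{dl}\,C^lc_0^2\,\iota\lesssim c_0^2\,Ps^d\iota\lesssim c_0^2J .$$
Also $n_T\eta^2\lesssim c_0^2J$. For small $c_0$, Lemma 4(b) gives $\mathfrak R(h,0)\gtrsim\varepsilon^2$. ∎

### B.6 Proof of Lemma 6

Let $\varepsilon^2$ be the minimum in the statement, and let $l_0=\lceil\sqrt L\rceil$. Let $s$ be the largest dyadic scale not exceeding $e^{-4l_0}(\varepsilon/h)^{1/\beta}$. Put $a=c_0hs^\beta$ and $J=s^{-d}$. Then
$$ns^d\le e^{-4l_0},\qquad n_Ta^2\le c_0^2J .$$

Give each $s$-cell $B$ a sign $\theta_B$. Let $\chi_B'$ be a copy of a fixed nonzero smooth bump, bounded by $1$ and supported in the left half of $B$. Independently for every $(k,B)$, draw $i$ from $\mathrm{Bin}(l_0,1/2)$ conditioned on $(-1)^i=\theta_B$, and put $\lambda=i/l_0$. With $\rho$ as in B.5, set on $B$
$$p_k=\begin{cases}1+\rho\lambda&\text{on the left half},\\ 1-\rho\lambda&\text{on the right half},\end{cases}\qquad f_k=\frac{a\chi_B'}{1+\rho\lambda}.$$
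Then $f_k\in\mathcal H^\beta(Cc_0h)$, so the density and smoothness conditions of Lemma 4(b) hold.

For a smooth function $g$, the difference between the means of $g(\lambda)$ under the two signs is
$$2^{1-l_0}\sum_{i=0}^{l_0}(-1)^i\binom{l_0}i\,g(i/l_0)=\pm\,2^{1-l_0}\,l_0^{-l_0}\,g^{(l_0)}(x)$$
for some $x\in[0,1]$. This vanishes for polynomials of degree less than $l_0$. For $g(\lambda)=(1+\rho\lambda)^{-1}$, its absolute value is at least $(\rho/4e)^{l_0}$. Therefore $\mathbb E[f_k\mid\theta]$ has the form $f_\theta$ of Lemma 4, with
$$(\rho/4e)^{l_0}a\lesssim\eta\le a .$$

Each cell has probability $s^d$, so the cell labels are again independent of the parameters. The density $p_k(1+yf_k)=1\pm\rho\lambda+ya\chi_B'$ is affine in $\lambda$. A group with fewer than $l_0$ points therefore has the same law under both signs. Any other group carries information at most $\log2$. The groups are independent given $\theta$ and the labels, so
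$$I(\theta;\text{sources})\le KJ(ns^d)^{l_0}\le Je^{L-4l_0^2}\le J/16 .$$
For small $c_0$, we also have $3n_T\eta^2\le J/16$.

If $K\ge16a^2/\eta^2$, Lemma 4(b) gives $\mathfrak R(h,0)\gtrsim\eta^2\gtrsim e^{-Cl_0}\varepsilon^2$.

Otherwise $K\le e^{Cl_0}$, and so $r(N)\gtrsim\min\{r(n_T),\,e^{-Cl_0}r(n)\}$. Since $r(n)\ge n^{-2\beta/d}\ge\varepsilon^2$, we get $r(N)\gtrsim e^{-Cl_0}\varepsilon^2$. ∎
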